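# A Short Proof That Weisfeiler–Leman Is Incomplete on Simple Spectrum Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Hordan, Dym and Seppelt proved that, for every $k$, the $k$-dimensional Weisfeiler–Leman test ($k$-WL) fails on some pair of non-isomorphic simple-spectrum multigraphs with $\Theta(k)$ nodes. We give a short, elementary proof. We place a heavy $4$-cycle on each fiber of a Cai–Fürer–Immerman graph. The eigenvalues of these cycles are at least $14$ apart, and the remaining edges move each of them by at most $6$, so the spectrum is simple. Non-isomorphism and indistinguishability are proved directly from the definitions. The only outside facts are Weyl's inequality and the existence of cubic expanders, and an appendix removes the need for the second.

## 1 Introduction

The Weisfeiler–Leman (WL) hierarchy is the usual yardstick for the expressive power of Graph Neural Networks (GNNs) [13, 17]. It is therefore natural to ask whether some level of it decides isomorphism of graphs with distinct eigenvalues, a problem long known to be solvable in polynomial time [1]. Hordan, Dym and Seppelt [9, Theorem 1] showed that for multigraphs no level does, and that the counterexamples can have size linear in the level.

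Their proof starts from a pair of Cai–Fürer–Immerman (CFI) graphs, encodes each as a full orthogonal basis, and builds a new matrix with that eigenbasis. This takes four orthogonality lemmas, an adjustment to make the entries non-negative, an argument about eigenvector signs, and a simulation of WL on the new matrices by WL on the CFI graphs. The non-isomorphism and indistinguishability of the CFI graphs are then imported from [14, 15].

We keep the CFI graph and treat it as a *small perturbation* of a matrix whose spectrum is evident. Our contributions are the following.

1. **A short spectral argument** (Lemma 2). One $4\times4$ matrix and Weyl's inequality replace the orthogonal encoding. No eigenvector of the CFI graph or of the final multigraph is computed.
2. **No transfer step** (Lemmas 3–5). The added edges respect the symmetries of the CFI construction, so the classical argument of [3] applies to the multigraphs themselves. We give it in full, without treewidth, pebble games or any quoted WL lower bound.
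3. **Sparse examples** (Theorem 1). The multigraphs have no loops, eight neighbors per node, and edge multiplicities $O(k)$.

Section 2 discusses earlier work and Section 3 fixes definitions. Section 4 contains the whole proof.

## 2 Related Work

**Weisfeiler–Leman lower bounds.** The parity construction is due to Cai, Fürer and Immerman [3], as is the idea of moving its twist along paths so that it stays in a large component. We use the variant with four nodes per base vertex [7, 15], as does [9]. The choice of large components is a haven in the sense of Seymour and Thomas [16]. Lemmas 1 and 3–5 are this classical argument, written for our weights, and we claim no new idea in them.

**Simple spectrum and fibers of size four.** Incompleteness on simple-spectrum graphs was shown for spectral GNNs in [8] and for the whole hierarchy in [9]. Much earlier, Evdokimov and Ponomarenko [5] recast the CFI phenomenon in terms of coherent configurations with four-point fibers; see also [6]. The matchings we add inside the fibers are basis relations of such configurations. The algebras attached to cubic CFI graphs are multiplicity-free, which is the algebraic counterpart of a simple spectrum. What we add is an explicit weighting for which simplicity follows from a norm bound. A recent preprint of Maehara [12] studies simple-spectrum graphs through homomorphism counts. We have not seen its proofs and make no comparison with them.

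## 3 Preliminaries

### 3.1 Graphs with a Simple Spectrum

We identify a *multigraph* with its adjacency matrix $A$, a symmetric matrix of non-negative integers. An isomorphism is a bijection of nodes that preserves all entries. The multigraph has a *simple spectrum* if the eigenvalues $\lambda_1(A)\le\lambda_2(A)\le\cdots$ are pairwise distinct.

**Fact 1** (Weyl's inequality; see [10, Section 4.3]). *Let $D$ and $B$ be real symmetric matrices of the same size. Then $|\lambda_i(D+B)-\lambda_i(D)|\le\|B\|$ for every $i$.*

Here $\|B\|$ is the largest absolute value of an eigenvalue of $B$, which is at most the largest absolute row sum of $B$.

### 3.2 The Weisfeiler–Leman Test Hierarchy

The *type* $\operatorname{tp}(\bar x)$ of a tuple of nodes records the entries $A(x_i,x_j)$ and the equalities among the $x_i$. We write $\bar x[j\to y]$ for $\bar x$ with its $j$-th entry replaced by $y$.

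**Definition 1** ($k$-WL). For $k\ge1$, color the $k$-tuples of nodes by $C^{(0)}(\bar x)=\operatorname{tp}(\bar x)$ and

$$
C^{(t+1)}(\bar x)=\Big(C^{(t)}(\bar x),\ \{\!\!\{\,r^{(t)}(\bar x,y): y\text{ a node}\,\}\!\!\}\Big),
$$

where the *record* of $y$ is

$$
r^{(t)}(\bar x,y)=\big(\operatorname{tp}(\bar x,y),\,C^{(t)}(\bar x[1\to y]),\dots,C^{(t)}(\bar x[k\to y])\big).
$$

Two multigraphs are *$k$-WL indistinguishable* if their multisets of colors agree in every round $t$.

Isomorphisms preserve colors and records. Definition 1 is the stronger of the two common conventions. For $k=1$ it is color refinement, and for $k\ge2$ the multiset of records determines the $k$ separate multisets used in [9]. Agreement in every round also forces the same stopping round and the same final label. Hence indistinguishability in our sense implies indistinguishability in the sense of [9].

### 3.3 CFI graph construction

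Let $G$ be a simple $3$-regular *base graph* on $V=\{1,\dots,n\}$ with edge set $E$, and let $E(v)$ be the set of three edges at $v$.

**Definition 2** (CFI graphs [3, 7, 15]). For $u\in\{0,1,\dots,n\}$, the nodes of $G_u$ are the pairs $(v,S)$ with $v\in V$ and $S\subseteq E(v)$, where $|S|$ is odd if $v=u$ and even otherwise. Nodes $(v,S)$ and $(w,T)$ are adjacent when $vw\in E$ and $vw\notin S\triangle T$.

The four nodes $(v,S)$ lie *over* $v$ and form its *fiber*. Thus $G_0$ is untwisted, and for $u\in V$ the graph $G_u$ is twisted at $u$. Each edge at $w$ lies in exactly two of the four sets over $w$. A node therefore has two neighbors in each of three fibers, so **$G_u$ is $6$-regular**.

As in [9], the base graph is an expander.

**Fact 2** (Cubic expanders [2]; see also [11]). *There are constants $h>0$ and $n_0$ with the following property. For every even $n\ge n_0$, some simple $3$-regular graph on $n$ vertices has at least $h|X|$ edges leaving every vertex set $X$ with $|X|\le n/2$.*

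## 4 Incompleteness of the WL hierarchy on graphs with a simple spectrum

**Theorem 1.** *For each $k\ge1$ there are two multigraphs on $\Theta(k)$ nodes that have simple spectrum, are not isomorphic, and are $k$-WL indistinguishable. They can be chosen without loops, with eight neighbors per node, with edge multiplicities $O(k)$, and with all eigenvalue gaps at least $2$.*

The first sentence is Theorem 1 of [9]. We define the two multigraphs and then check the three properties in turn.

### 4.1 Definition of the multigraphs

**Lemma 1.** *For each $k\ge1$ there is a connected simple $3$-regular graph $G$ on $n=\Theta(k)$ vertices such that, whenever $|Z|\le k+1$, the graph $G-Z$ has a component $R(Z)$ with more than $n/2$ vertices.*

*Proof.* Apply Fact 2 with the least even $n\ge n_0$ that exceeds $(1+3/h)(k+1)$. Expansion makes $G$ connected. Every edge leaving a component of $G-Z$ ends in $Z$. If all components had at most $n/2$ vertices, summing over them would give $h(n-|Z|)\le3|Z|$, contrary to the choice of $n$. ∎

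Fix this $G$. Two sets of more than $n/2$ vertices intersect, so $R(Z)$ is unique and

$$
R(Z')\subseteq R(Z)\qquad\text{whenever } Z\subseteq Z' \text{ and } |Z'|\le k+1. \tag{1}
$$

For each $v\in V=\{1,\dots,n\}$, choose two different $2$-element subsets $P_v,Q_v$ of $E(v)$. Let $A_u$ be the multigraph on the nodes of $G_u$ with entries

$$
A_u\big((v,S),(w,T)\big)=
\begin{cases}
1 & \text{if } vw\in E \text{ and } vw\notin S\triangle T,\\
7 & \text{if } v=w \text{ and } S\triangle T=P_v,\\
28v & \text{if } v=w \text{ and } S\triangle T=Q_v,\\
0 & \text{otherwise.}
\end{cases}
\tag{2}
$$

In words, $A_u$ is $G_u$ together with a $4$-cycle on each fiber, whose multiplicities alternate between $7$ and $28v$. The right-hand side of (2) does not involve $u$; only the node set does. The pair in Theorem 1 is $A_0,A_1$.

### 4.2 Simple spectrum

**Lemma 2.** *Consecutive eigenvalues of $A_u$ differ by at least $2$.*

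*Proof.* Write $A_u=D+B$, where $B$ is the adjacency matrix of $G_u$. As $G_u$ is $6$-regular, $\|B\|\le6$. The matrix $D$ is block diagonal, with one block per fiber. List the sets over $v$ as $S,\ S\triangle P_v,\ S\triangle Q_v,\ S\triangle P_v\triangle Q_v$. The block is then

$$
\begin{pmatrix}
0&7&28v&0\\
7&0&0&28v\\
28v&0&0&7\\
0&28v&7&0
\end{pmatrix}.
$$

For $\alpha,\beta\in\{\pm1\}$, it has the eigenvector $(1,\alpha,\beta,\alpha\beta)^\top$ with eigenvalue $7(\alpha+4v\beta)$. So the eigenvalues of $D$ are the $4n$ numbers $\pm7(4v-1)$ and $\pm7(4v+1)$ for $1\le v\le n$. These are distinct odd multiples of $7$, hence at least $14$ apart. By Fact 1,

$$
\lambda_{i+1}(A_u)-\lambda_i(A_u)\ge14-2\cdot6=2. \qquad ∎
$$

### 4.3 No isomorphisms

**Lemma 3.** *There is no isomorphism from $A_0$ to $A_1$.*

*Proof.* The largest entry in the row of $(v,S)$ is $28v$. An isomorphism must therefore send each node $(v,\varnothing)$ of $A_0$ to some node $(v,S_v)$ of $A_1$. For every $vw\in E$, the entry between $(v,\varnothing)$ and $(w,\varnothing)$ is $1$, so $vw$ lies in both or neither of $S_v$ and $S_w$. Hence $\sum_v|S_v|$ is even. But $|S_1|$ is odd and all other $|S_v|$ are even, a contradiction. ∎

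### 4.4 Weisfeiler–Leman indistinguishability

We first move the twist along a path.

**Lemma 4.** *Let $u,u'\in V$ lie in the same component of $G-Z$. There is an isomorphism $A_{u'}\to A_u$ that keeps every node over its base vertex and fixes all nodes over $Z$.*

*Proof.* For $u=u'$, take the identity. Otherwise let $F$ be the edge set of a path from $u'$ to $u$ in $G-Z$, and map

$$
(v,S)\mapsto\big(v,\ S\triangle(F\cap E(v))\big).
$$

This changes the parity of $|S|$ exactly when $v\in\{u,u'\}$, so it is a bijection between the two node sets. It fixes the nodes over $Z$. For two nodes $(v,S)$ and $(w,T)$, it leaves $S\triangle T$ unchanged if $v=w$, and it toggles $vw$ in both or neither of $S,T$ if $vw\in E$. Thus it preserves (2). ∎

Next we show that a tuple cannot detect a twist in its large component. Write $C_u^{(t)}$ for the coloring of $A_u$, and $Z(\bar x)$ for the set of base vertices under a tuple $\bar x$. If $u\notin Z(\bar x)$, then a tuple $\bar x$ of $A_0$ is also a tuple of $A_u$, and by (2) it has the same type in both.

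**Lemma 5.** *For every $t\ge0$, every $k$-tuple $\bar x$ of $A_0$, and every $u\in R(Z(\bar x))$, we have $C_0^{(t)}(\bar x)=C_u^{(t)}(\bar x)$.*

*Proof.* We use induction on $t$. The case $t=0$ is the equality of types just noted. Assume the claim for $t$, and put $Z=Z(\bar x)$. It suffices to show, for each $w\in V$, that the multiset of records $r^{(t)}(\bar x,y)$ of the four nodes $y$ over $w$ is the same in $A_0$ and $A_u$. Pick $u'\in R(Z\cup\{w\})$. We compare both multigraphs with $A_{u'}$.

*From $A_0$ to $A_{u'}$.* Since $u'\notin Z\cup\{w\}$, the two multigraphs have the same nodes $y$ over $w$, with the same types $\operatorname{tp}(\bar x,y)$. Each tuple $\bar x[j\to y]$ lies over $Z\cup\{w\}$, so $u'\in R(Z(\bar x[j\to y]))$ by (1). By the induction hypothesis, this tuple has the same round-$t$ color in $A_0$ and $A_{u'}$. Hence each $y$ has the same record in both.

*From $A_{u'}$ to $A_u$.* By (1), both $u$ and $u'$ lie in $R(Z)$. Lemma 4 gives an isomorphism $A_{u'}\to A_u$ that fixes $\bar x$ and maps the fiber of $w$ onto the fiber of $w$. It therefore preserves the multiset of records of that fiber. ∎

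### 4.5 Summary

*Proof of Theorem 1.* The multigraphs $A_0$ and $A_1$ have $4n=\Theta(k)$ nodes. By (2), they have no loops, $6+2$ neighbors per node, and entries at most $28n$. Lemma 2 gives the simple spectrum and the gaps, and Lemma 3 gives non-isomorphism.

For indistinguishability, fix a round $t$ and a base tuple $\bar v\in V^k$, and pick $u\in R(\{v_1,\dots,v_k\})$. Consider the $k$-tuples whose $i$-th entry lies over $v_i$ for every $i$. They are the same in $A_0$ and $A_u$, and by Lemma 5 they have the same colors there. Since $G$ is connected, Lemma 4 with $Z=\varnothing$ shows that the tuples over $\bar v$ have the same multiset of colors in $A_u$ and $A_1$. Taking the union over all $\bar v$, the round-$t$ color multisets of $A_0$ and $A_1$ agree. ∎

As observed in [9], it follows that any GNN bounded by a fixed level of the WL hierarchy is incomplete on simple-spectrum multigraphs.

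## 5 Conclusion, Limitations and Future Work

A CFI fiber carries a weighted $4$-cycle that has four distinct eigenvalues and is preserved when the twist moves. Making these cycles heavy separates the whole spectrum and leaves the classical lower-bound argument intact.

Like the theorem of [9], ours concerns multigraphs. The argument needs large multiplicities and says nothing about unweighted graphs. We have not optimized the constants, and we do not revisit the canonicalization results of [9], whose proofs are independent of the incompleteness theorem.

## A The Base Graph Without Quoting Expanders

The proof above is complete as it stands. In [9] the base graph comes from [4, 11], and ours came from Fact 2. For readers who prefer to quote neither, the following standard union bound proves Lemma 1 directly with $n=128(k+1)$. Theorem 1 then holds with $512(k+1)$ nodes, and Weyl's inequality is its only outside ingredient.

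*Second proof of Lemma 1.* Put $s=k+1$ and $m=64s$. Take two copies of the cycle on $\mathbb Z_m$ and a permutation $\pi$ of $\mathbb Z_m$. Join $i$ in the first copy to $\pi(i)$ in the second by an edge, called a *rung*. The resulting graph $G$ is simple, connected and $3$-regular, with $n=2m$ vertices.

Call $X\subseteq\mathbb Z_m$ *bad* if $m/4\le|X|\le m/2$ and at most $2s$ cycle edges leave $X$. These edges determine $X$ up to complement, so the number of bad sets is at most

$$
2\sum_{i\le2s}\binom mi\le2\Big(\frac{em}{2s}\Big)^{2s}\le2\cdot2^{14s}.
$$

For bad sets $X,Y$ and a uniformly random $\pi$,

$$
\Pr[\pi(X)=Y]\le\binom{m}{m/4}^{-1}\le4^{-m/4}=2^{-32s}.
$$

Since $4\cdot2^{28s}\cdot2^{-32s}<1$, we can fix a $\pi$ that maps no bad set to a bad set.

Given $Z$ with $|Z|\le s$, delete both ends of every rung that meets $Z$. At least $m-s\ge m/4$ rungs remain, and the vertex set of each remaining component is a union of rungs.

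Suppose that every component has at most $m/2$ rungs. Then some union of components has between $m/4$ and $m/2$ rungs. Indeed, take a single component with at least $m/4$ rungs if there is one, and otherwise add components until $m/4$ is first reached. This union meets the two cycles in sets $X$ and $\pi(X)$. A cycle edge leaving either set ends at one of the at most $s$ deleted vertices of that cycle. So both sets are bad, contrary to the choice of $\pi$.

Hence some component has more than $m/2$ rungs, that is, more than $n/2$ vertices. It is contained in a component of $G-Z$. ∎
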